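# The Limits of Diversity in Determinantal Threading

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a determinantal model can move a set of document threads away from independent sampling. Distance is the expected number of documents that must be replaced, out of the $kT$ in a set of $k$ threads of length $T$. For the structured $k$-DPP of Gillenwater, Kulesza, and Taskar, with additive features of any dimension, the worst case over graphs and features is $\Theta(k\kappa+\sqrt{kT\kappa})$. Here $\kappa$ is the number of replacements needed to route one random thread through a prescribed document. On every graph, even when $\kappa$ is large, keeping $b$ evenly spaced documents per thread and redrawing the rest without the features moves the distribution by at most $2kT/\sqrt b$, and this rate is optimal for $T\ge20b$. For arbitrary kernels that preserve the distribution of a single thread, the worst case is $\Theta(k\sqrt{T\kappa/\log k})$ when $k\ge2$ and $T\ge\kappa\log^3k$.

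## 1 Introduction

A large document collection can be summarized by a few chains of related documents, provided that the chains are important and do not repeat one another. Gillenwater, Kulesza, and Taskar (2012) called such chains *threads* and modeled sets of them with a structured determinantal point process of fixed size ($k$-SDPP). Weights on a document graph reward salience, and a determinant of summed document features rewards diversity. They showed that random projections make the model practical, and observed that its cost is only linear in the thread length.

The natural way to improve such a model is to give it better features, or more of them. In this work we ask how much *any* choice of features can achieve. Our point of comparison deletes the determinant and draws $k$ threads independently according to salience. Suppose the two samples can be coupled so that they differ in few documents. Then they must perform almost equally on every score that a single document cannot change by much, such as the number of articles or words covered.

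The answer depends on a parameter $\kappa$ of the weighted graph, which measures the cost of a detour through one document. We show that the determinant is worth at most a constant number of detours per thread, plus a term that grows only as $\sqrt k$. When threads are much longer than detours, almost all of the selected documents could therefore have come from independent sampling.

We prove four results: (1) a bound of $O(k\kappa+\sqrt{kT\kappa})$ replacements for all additive features; (2) a bound, free of $\kappa$, showing that $O(1/\epsilon^2)$ documents per thread carry the effect of these features up to an $\epsilon$ fraction of replacements; (3) a bound of $O(k\sqrt{T\kappa/\log k}+k\kappa\log k)$ for arbitrary kernels that preserve the distribution of a single thread; and (4) examples that match the first bound for all $k\ge2$, the second when $T$ is at least twenty times the number of documents kept, and the third when $T\ge\kappa\log^3k$.

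## 2 Related Work

Structured DPPs and $k$-DPPs are due to Kulesza and Taskar (2010; 2011). Several papers bound the error caused by simplifying a DPP kernel, either by random projection (Deshpande and Rademacher, 2010; Gillenwater et al., 2012) or by Nyström approximation (Affandi et al., 2013). These results compare one DPP with another. We instead bound what the whole family can express, so our results cover both the exact and the projected threading models. Fixed-size DPPs over sequences have also recently been proposed for sampling from language models (Prada-Corral et al., 2026).

In spatial statistics, Biscio and Lavancier (2016) identified the most repulsive stationary DPPs. Møller and O'Reilly (2021) showed that conditioning on a point displaces at most one other point, which for finite sets follows from Pemantle and Peres (2014). In our setting a point is an entire thread, so these results do not say how many of its $T$ documents are affected.

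The closest bound we know combines two standard facts. By negative dependence (Borcea et al., 2009), a randomly ordered $k$-DPP sample has density at most $k^k/k!\le e^k$ with respect to independent draws from its own marginal. If that marginal has independent positions, the transportation inequality of Marton (1986) then gives a distance of at most $k\sqrt{T/2}$. We show that this loses exactly a factor of order $\sqrt{\log k}$ for long threads. For additive features we obtain the much smaller order $k+\sqrt{kT}$. That bound is relative to the salience distribution itself, from which the relative entropy of a $k$-SDPP can be arbitrarily large.

Our proofs borrow several tools. The parameter $\kappa$ is a form of the coupling independence of Chen and Zhang (2023). Lemma 1 rests on the eigenvalue bound for fermionic density matrices (Coleman, 1963). Lemma 3 uses the passage from variation distance to separation (Aldous and Diaconis, 1987) and the splitting construction of Nummelin (1978). In Section 6, the use of a dual Sobolev norm to bound transport follows work on random matching (Ambrosio et al., 2019), and the logarithmic gain on small sets is in the spirit of Talagrand (1994).

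## 3 Framework

We use the setting of Gillenwater et al. (2012). A thread $y=(y^{(1)},\dots,y^{(T)})$ is a walk in a finite directed graph of documents. Its quality is $q(y)=\exp(\lambda w(y))$, where $w(y)$ sums node and edge weights. The *salience distribution*
$$\mu(y)\propto q(y)^2$$
is a Markov chain, in general not time-homogeneous. Our upper bounds hold for any finite Markov chain $\mu$.

The distance between two threads, or two $k$-tuples of threads, is the number of positions at which they differ. For distributions, $W(\mathcal P,\mathcal Q)$ is the smallest expected distance under a coupling. By Kantorovich duality,
$$W(\mathcal P,\mathcal Q)=\max_{F\ 1\text{-Lipschitz}}\big(\mathbb E_{\mathcal P}F-\mathbb E_{\mathcal Q}F\big).\tag{1}$$
We also use the chain rule
$$W(\mathcal P,\nu_1\otimes\dots\otimes\nu_k)\le\sum_{i=1}^k\mathbb E\,W\big(\mathcal P(y_i\in\cdot\mid y_1,\dots,y_{i-1}),\,\nu_i\big).\tag{2}$$
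To see it, couple each $y_i$ in turn optimally with a draw from $\nu_i$. That draw has law $\nu_i$ whatever the past, so the draws are independent.

The *detour cost* of $\mu$ is
$$\kappa=\max\Big\{1,\ \max_{t,v}W\big(\mu(\cdot\mid y^{(t)}=v),\,\mu\big)\Big\}.\tag{3}$$
It equals 1 when positions are independent and never exceeds $T$.

A *label* is a function $s$ of a thread, such as the component of the graph in which it lies. We write $\mu_\sigma$ for $\mu$ conditioned on $s(y)=\sigma$. Given a distribution $\mathcal P$ on tuples, the *redrawn* distribution $\mathcal P^s$ is obtained by sampling from $\mathcal P$ and replacing each $y_i$ with an independent draw from $\mu_{s(y_i)}$. A constant label gives $\mathcal P^s=\mu^{\otimes k}$.

Throughout, we condition only on events of positive probability. Logarithms are natural, $C$ and $c$ denote positive absolute constants, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $L^2$ norm.

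## 4 Determinantal point processes

A $k$-DPP with positive semidefinite kernel $L$ gives each set $Y$ of $k$ threads probability proportional to $\det(L_Y)$. We assume that some such determinant is positive. We list the sample in uniformly random order, and so regard the process as a distribution $\mathcal P$ on tuples. Its *marginal* is the law of $y_1$.

### 4.1 Structured DPPs

A map $\phi$ from threads to a Euclidean space is *additive* if
$$\phi(y)=\phi_1(y^{(1)})+\sum_{t=2}^T\phi_t(y^{(t-1)},y^{(t)}).$$
This covers node features, edge features, an appended constant feature, and all linear projections of these. As in Equations (2) and (5) of Gillenwater et al. (2012), the sum is not renormalized. A $k$-SDPP has kernel $q(y)\phi(y)^\top\phi(y')q(y')$ with $\phi$ additive. A Gram determinant is the squared norm of an exterior product, so
$$\mathcal P(y_1,\dots,y_k)\propto|\phi(y_1)\wedge\dots\wedge\phi(y_k)|^2\prod_{i=1}^k\mu(y_i).\tag{4}$$

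### 4.2 Negative dependence

Every $k$-DPP is strongly Rayleigh (Borcea et al., 2009; Anari et al., 2016). We need one consequence. For a set $S$ of threads and distinct threads $y,z\notin S$,
$$\mathcal P(y\in Y\mid S\cup\{z\}\subseteq Y)\le\mathcal P(y\in Y\mid S\subseteq Y).\tag{5}$$

## 5 Additive features

We will prove two bounds. Neither involves the number of documents or the dimension of the features.

**Theorem 1.** *Let $\mathcal P$ be a $k$-SDPP whose salience distribution $\mu$ has detour cost $\kappa$. Then*
$$W(\mathcal P,\mu^{\otimes k})\le C\big(k\kappa+\sqrt{kT\kappa}\big).\tag{6}$$
*If positions are independent under $\mu$ and the features are on nodes, the right side can be replaced by $k+\sqrt{2kT}$.*

*More generally, let $s$ be a label for which every $\mu_\sigma$ is a Markov chain with detour cost at most $\kappa'$, and let $k_\sigma$ count the sampled threads with label $\sigma$. Then*
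$$W(\mathcal P,\mathcal P^s)\le C\Big(k\kappa'+\mathbb E\sum_\sigma\sqrt{k_\sigma T\kappa'}\Big).\tag{7}$$

**Theorem 2.** *Let $\mathcal P$ be a $k$-SDPP on any graph, and let $1\le b\le T$. Label each thread by its documents at the positions $\lceil iT/b\rceil$, $i=1,\dots,b$. Then*
$$W(\mathcal P,\mathcal P^s)\le 2kT/\sqrt b.$$

For a concrete reading of Theorem 1, take $T=100$ layers of ten documents each, with consecutive layers fully connected and all weights equal. Ten disjoint threads cover every document. Ten independent threads miss about 35% of them in expectation. Every 10-SDPP with node features still misses at least 29%.

To prove the theorems, we reveal the threads one at a time. Call a vector-valued function $\psi$ *$j$-spread* if
$$\mathbb E|\psi|^2=1\qquad\text{and}\qquad\mathbb E\,\psi\psi^\top\preceq I/j.$$
The first lemma shows that each thread is tilted by such a function, with $j$ large when many threads remain.

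**Lemma 1.** *Sample from a $k$-SDPP, and condition on all $k$ labels and on $y_1,\dots,y_{i-1}$. Let $\sigma$ be the label of $y_i$, and suppose that $j$ of the threads $y_i,\dots,y_k$ have this label. Then $y_i$ has law $|\psi|^2\mu_\sigma$, where $\psi$ is additive and $j$-spread under $\mu_\sigma$.*

*Proof.* By (4), the remaining threads have density $|\Psi|^2$ with respect to the product of their conditioned salience distributions. Here $\Psi$ is a multiple of the exterior product, and $\|\Psi\|=1$. Put $\psi(y)=\Psi(y,\cdot)$, a vector in the finite-dimensional $L^2$ space of the later threads. Then $y_i$ has law $|\psi|^2\mu_\sigma$. The map $\psi$ is additive because it is linear in $\phi(y)$.

The largest eigenvalue of $\mathbb E\psi\psi^\top$ is the maximum of $|\mathbb E\,g\psi|^2$ over unit vectors $g\in L^2(\mu_\sigma)$. Fix $g$. For each of the $j$ indices $a$ with label $\sigma$, let $\Pi_a$ be the orthogonal projection onto $g$ in the variable $y_a$. Since $\Psi$ is antisymmetric in these variables, $\Pi_a\Pi_{a'}\Psi=0$ for $a\ne a'$. The $j$ vectors $\Pi_a\Psi$ are thus orthogonal, and each has norm $|\mathbb E\,g\psi|$. As $\langle\Psi,\Pi_a\Psi\rangle=\|\Pi_a\Psi\|^2$, Bessel's inequality gives $j|\mathbb E\,g\psi|^2\le1$. □

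Next we bound the effect of a spread tilt on independent variables.

**Lemma 2.** *Let $\pi$ be the law of independent, finite-valued $\xi_1,\dots,\xi_m$, and let $\psi$ be a $j$-spread sum of functions of single variables. In Hamming distance on $\xi$,*
$$W(|\psi|^2\pi,\pi)\le1+\sqrt{m/(2j)}.$$

*Proof.* Write $\psi=\psi_0+\sum_{r=1}^m\psi_r(\xi_r)$, with $\psi_0$ constant and the other terms centered. Put $M_r=\mathbb E\psi_r\psi_r^\top$. Then $|\psi|^2=\sum_{r\ge0}|\psi_r|^2+X$, where $X=2\sum_{0\le r<r'}\langle\psi_r,\psi_{r'}\rangle$. The summands of $X$ are orthogonal, so
$$\mathbb EX^2=4\sum_{r<r'}\operatorname{tr}(M_rM_{r'})\le2\operatorname{tr}\Big[\Big(\sum_rM_r\Big)^2\Big]\le\frac2j.$$
Let $f$ be centered and 1-Lipschitz. Then $|\mathbb E[f\mid\xi_r]|\le1$, and $\|f\|^2\le m/4$ by the Efron–Stein inequality. Hence
$$\mathbb Ef|\psi|^2\le\sum_{r\ge1}\|\psi_r\|^2+\|f\|\,\|X\|\le1+\sqrt{m/(2j)}.\qquad\square$$

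To handle Markov chains, we generate them from independent variables. Recall the decomposition of Hoeffding (1948). A function $\psi$ of independent $\xi_1,\dots,\xi_m$ is a sum of orthogonal components indexed by the sets $S\subseteq\{1,\dots,m\}$. Component $S$ depends only on $\xi_S$ and averages to zero over each of those variables. For a nonempty interval $J$, let $\psi_J$ be the sum of the components with $\min S=\min J$ and $\max S=\max J$. Thus $\psi=\mathbb E\psi+\sum_J\psi_J$.

**Lemma 3.** *Let $\mu$ be a Markov chain with detour cost $\kappa$. Put $\tau=2\lceil8\kappa\rceil$ and $m=\lceil T/\tau\rceil$. There are independent, finite-valued $\xi_1,\dots,\xi_m$, a thread $y(\xi)$ with law $\mu$, and functions $R_r(\xi)\ge1$ with the following properties.*

1. *$R_r$ does not depend on $\xi_r$, and $\mathbb ER_r^3\le51$.*
2. *If $F$ is 1-Lipschitz, then $f=F(y(\xi))/\tau$ changes by at most $R_r$ when $\xi_r$ alone is changed. Also $|\mathbb E[f\mid\xi_J]-\mathbb Ef|\le|J|+2$ for every interval $J$.*
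3. *If $\psi$ is additive, then as a function of $\xi$ it satisfies $\sum_{|J|=\ell}\|\psi_J\|^2\le2^{2-\ell}\|\psi\|^2$ for every $\ell\ge1$.*

*Proof.* Pad the thread to length $m\tau$ with fixed dummy documents. Fix $t$ and $v$, and consider the total variation distance between the laws of $y^{(t')}$ with and without the condition $y^{(t)}=v$. By the Markov property, it does not increase as $t'$ moves away from $t$ in either direction. By (3), its sum over $t'$ is at most $\kappa$. It is therefore at most $1/8$ when $|t'-t|=\tau/2$.

Let $u,z,v$ denote documents at positions $t$, $t+\tau/2$, and $t+\tau$. The Markov property and Cauchy–Schwarz give
$$\frac{\mu(u,v)}{\mu(u)\mu(v)}=\sum_z\frac{\mu(z\mid u)\mu(z\mid v)}{\mu(z)}\ge\Big(\sum_z\min\{\mu(z\mid u),\mu(z\mid v)\}\Big)^2\ge\frac9{16}>\frac12.\tag{8}$$

Cut the thread into $m$ blocks of length $\tau$. Let $x_r$ be the last document of block $r$, and let $x_0$ be a constant. The variable $\xi_r$ consists of a fair coin and a table listing a block for each possible value $u$ of $x_{r-1}$.

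- On heads, draw one endpoint $v$ from the law of $x_r$ and use it for every $u$.
- On tails, draw an endpoint for each $u$ from $2\mu(v\mid u)-\mu(v)$, which is a distribution by (8).

In both cases, fill in each block from its conditional law given $u$ and $v$. Reading the tables in order produces a thread with law $\mu$. Either outcome of the coin carries the law of $x_{r-1}$ to the law of $x_r$. By induction, $x_r$ is independent of the coins.

Let $Z_r$ be the least $n\ge1$ such that $r+n>m$ or coin $r+n$ is heads, and set $R_r=1+Z_r$. The variable $Z_r$ depends only on later coins. It is dominated by a geometric variable whose first three moments are 2, 6, and 26, which gives property 1. Changing $\xi_J$, where $\max J=r$, alters at most $|J|+Z_r$ blocks. This gives property 2.

For property 3, let $D_r=\mathbb E[\psi\mid\xi_{\le r}]-\mathbb E[\psi\mid\xi_{<r}]$, which is the sum of the $\psi_J$ with $\max J=r$. By additivity, $\mathbb E[\psi\mid\xi_{\le r}]$ consists of the terms of $\psi$ up to position $r\tau$ plus a function of $x_r$. Hence $D_r$ depends only on $(x_{r-1},\xi_r)$.

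The case $\ell=1$ is immediate, so let $J=[r-\ell+1,r]$ with $\ell\ge2$. Let $A$ be the event that the $\ell-2$ coins strictly inside $J$ are all tails. The function $D_r1_{A^c}$ depends only on $\xi_{r-\ell+2},\dots,\xi_r$, and so is orthogonal to $\psi_J$. Thus $\|\psi_J\|^2=\mathbb E\langle\psi_J,D_r1_A\rangle$. Since $A$ is independent of $(x_{r-1},\xi_r)$,
$$\|\psi_J\|^2\le\|D_r1_A\|^2=2^{2-\ell}\|D_r\|^2.$$
Summing over $r$ completes the proof. □

Note that $\tau\le18\kappa$ and $\tau\sqrt m\le\sqrt{T\tau}+\tau$.

**Lemma 4.** *If $\mu$ is a Markov chain with detour cost $\kappa$, and $\psi$ is additive and $j$-spread, then*
$$W(|\psi|^2\mu,\mu)\le C\big(\kappa+\sqrt{T\kappa/j}\big).$$

*Proof.* Let $F$ be centered and 1-Lipschitz, and take $f$ as in Lemma 3. By Efron–Stein, $\|f\|^2\le\sum_r\mathbb ER_r^2/4\le13m$. By (1), it suffices to show that $\mathbb Ef|\psi|^2\le C(1+\|f\|/\sqrt j)$.

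Put $\bar\psi=\mathbb E\psi$ and $M_\ell=\sum_{|J|=\ell}\mathbb E\psi_J\psi_J^\top$. By Lemma 3, $w_\ell:=\operatorname{tr}M_\ell\le2^{2-\ell}$. Orthogonality gives $\bar\psi\bar\psi^\top+\sum_\ell M_\ell\preceq I/j$. Expand
$$|\psi|^2=|\bar\psi|^2+2\langle\bar\psi,\psi-\bar\psi\rangle+\sum_{J\cap J'\ne\emptyset}\langle\psi_J,\psi_{J'}\rangle+2\sum_{\ell,\ell'}X_{\ell\ell'},$$
where $X_{\ell\ell'}$ sums $\langle\psi_J,\psi_{J'}\rangle$ over intervals of lengths $\ell$ and $\ell'$ with $J$ entirely to the left of $J'$.

The first term contributes nothing to $\mathbb Ef|\psi|^2$. The second contributes at most $2\|f\|\,|\bar\psi|\le2\|f\|/\sqrt j$.

If $J$ and $J'$ intersect and have lengths $\ell$ and $\ell'$, their union is an interval of length at most $\ell+\ell'-1$. Conditioning on the variables in this union gives
$$\mathbb Ef\langle\psi_J,\psi_{J'}\rangle\le(\ell+\ell'+1)\|\psi_J\|\,\|\psi_{J'}\|.$$
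An interval of either length meets at most $\ell+\ell'-1$ intervals of the other. By Cauchy–Schwarz, the third term contributes at most
$$\sum_{\ell,\ell'}(\ell+\ell')^2\sqrt{w_\ell w_{\ell'}}\le C.$$

Finally, each summand of $X_{\ell\ell'}$ averages to zero over $\xi_{\min J}$ and over $\xi_{\max J'}$. Two distinct summands differ in one of these endpoints, and the more extreme variable then appears in only one of them. They are therefore orthogonal. As $\psi_J$ and $\psi_{J'}$ are independent,
$$\|X_{\ell\ell'}\|^2\le\operatorname{tr}(M_\ell M_{\ell'})\le\min\{w_\ell,w_{\ell'}\}/j.$$
The last term thus contributes at most $2\|f\|j^{-1/2}\sum_{\ell,\ell'}(w_\ell w_{\ell'})^{1/4}\le C\|f\|/\sqrt j$. □

*Proof (of Theorem 1).* Condition on the labels and apply (2). Over the threads with label $\sigma$, the number $j$ in Lemma 1 takes each of the values $1,\dots,k_\sigma$ once. Lemma 4 and the inequality $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ give (7). A constant label gives (6). For independent positions and node features, use Lemma 2 with $m=T$ in place of Lemma 4. □

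*Proof (of Theorem 2).* The positions that are not kept form $b$ gaps, possibly empty, each of length less than $T/b$. Under $\mu_\sigma$ the gaps are independent, and an additive map is a sum of functions of single gaps. By Lemmas 1 and 2, each term of (2) is at most $(T/b)(1+\sqrt{b/2})\le2T/\sqrt b$. □

## 6 Arbitrary kernels

We now drop additivity. Some restriction must remain, since a general $k$-DPP can put all of its mass on any one set. We require that each thread, viewed alone, still follows the salience distribution.

**Theorem 3.** *Let $k\ge2$, and let $\mathcal P$ be a $k$-DPP on threads with any positive semidefinite kernel. If its marginal is a Markov chain $\mu$ with detour cost $\kappa$, then*
$$W(\mathcal P,\mu^{\otimes k})\le Ck\Big(\sqrt{T\kappa/\log k}+\kappa\log k\Big).$$

The first term dominates when $T\ge\kappa\log^3k$. The idea of the proof is that each revealed thread removes a small piece from the distribution of the others. We split every piece into a part that is cheap to transport and a part that cancels against the other pieces.

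We use the variables of Lemma 3. Let $H$ be the finite-dimensional space of centered functions of $\xi$, and define
$$\mathcal E(f)=\sum_r\mathbb E\big[R_r\operatorname{Var}_rf\big],$$
where a subscript $r$ means that only $\xi_r$ is averaged. By Efron–Stein, $\|f\|^2\le\mathcal E(f)$ on $H$.

Let $K_1$ be the set of $f\in H$ that, for every $r$, change by at most $R_r$ when $\xi_r$ alone is changed. Let $K_2=\{f\in H:\mathcal E(f)\le13m\}$. Since $\mathbb ER_r^3/4\le13$, we have $K_1\subseteq K_2$. The norms
$$N_a(u)=\max_{f\in K_a}\mathbb E\,uf\qquad(a=1,2)$$
thus satisfy $N_1\le N_2$, and $N_2$ is a Hilbert norm. For a distribution $\nu$ on the support of $\mu$, put $\hat\nu=(\nu/\mu)(y(\xi))-1\in H$. By (1) and Lemma 3,
$$W(\nu,\mu)\le\tau N_1(\hat\nu).\tag{9}$$

**Lemma 5.** *Let $\Delta=\log k+9\sqrt{m/\log k}$. For every distribution $\beta\le k\mu$, there are $\alpha,\gamma\in H$ with $\hat\beta=\alpha+\gamma$, $N_1(\alpha)\le\Delta$, and $N_2(\gamma)\le\Delta\sqrt k$.*

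*Proof.* By finite-dimensional duality, the minimum of $N_1(\alpha)+N_2(\gamma)/\sqrt k$ over all decompositions equals the maximum of $\mathbb E\hat\beta f$ over $f\in K_1\cap k^{-1/2}K_2$. Fix such an $f$ and put $p=1+\hat\beta$, so that $0\le p\le k$ and $\mathbb Ep=1$. We must show that $\mathbb E\,pf\le\Delta$.

For positive $U$, write $\operatorname{Ent}U=\mathbb EU\log U-\mathbb EU\log\mathbb EU$. We use three standard inequalities (Boucheron et al., 2013, Chapter 4), valid for every constant $a>0$ and function $V$:
$$\begin{aligned}\operatorname{Ent}U&\le\textstyle\sum_r\mathbb E\operatorname{Ent}_rU,\\ \operatorname{Ent}U&\le\mathbb E[U\log(U/a)-U+a],\\ \mathbb E\,UV&\le\operatorname{Ent}U+\mathbb EU\,\log\mathbb Ee^V.\end{aligned}$$

Let $g=\log(1+e^f/k)$. Then $f\le\log k+g$, and both $g$ and $\log g$ are 1-Lipschitz functions of $f$. In particular $g\le1/k+|f|$, so
$$\mathbb Eg^2\le2/k^2+26m/k\le28m/k.$$

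When only $\xi_r$ varies, $g/\mathbb E_rg\le e^{R_r}$. The function $x^2\log x^2-x^2+1$ vanishes together with its derivative at $x=1$. Its second derivative is $4+4\log x$, so on $(0,e^{R_r}]$ the function is at most $(2+2R_r)(x-1)^2$. The second inequality above, with $a=(\mathbb E_rg)^2$, gives
$$\operatorname{Ent}_r(g^2)\le(2+2R_r)\operatorname{Var}_rg\le4R_r\operatorname{Var}_rf.$$
By the first inequality, $\operatorname{Ent}(g^2)\le4\mathcal E(f)\le52m/k$.

Concavity of the logarithm gives $p\le k\log(1+p)/\log(1+k)$. The third inequality, with $V=\log(1+p)$, now yields
$$\mathbb E\,pg^2\le\frac k{\log k}\big(\operatorname{Ent}(g^2)+\mathbb Eg^2\log2\big)\le\frac{81m}{\log k}.$$
Hence $\mathbb E\,pf\le\log k+(\mathbb E\,pg^2)^{1/2}\le\Delta$. □

*Proof (of Theorem 3).* For $0\le i<k$, let $\mathcal F_i$ be the information in $y_1,\dots,y_i$, and let $\nu_i$ be the law of $y_{i+1}$ given $\mathcal F_i$. Thus $\nu_0=\mu$. The quantity $(k-i)\nu_i(y)$ is the conditional probability that $y$ is among the unrevealed threads. By (5), it does not increase with $i$. Therefore
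$$\beta_i=(k-i+1)\nu_{i-1}-(k-i)\nu_i\qquad(1\le i<k)$$
is a probability distribution with $\beta_i\le k\mu$.

Exchangeability gives $\mathbb E[\nu_i\mid\mathcal F_{i-1}]=\nu_{i-1}$, and hence $\mathbb E[\beta_i\mid\mathcal F_{i-1}]=\nu_{i-1}$. It follows that
$$\hat\nu_i=-\sum_{n=1}^i\frac{\hat\beta_n-\mathbb E[\hat\beta_n\mid\mathcal F_{n-1}]}{k-n}.$$
Split each $\hat\beta_n$ as $\alpha_n+\gamma_n$ by Lemma 5. We bound the terms in $\alpha_n$ by the triangle inequality for $N_1$. The terms in $\gamma_n$ are martingale differences, so their expected squared $N_2$ norms add. Using $N_1\le N_2$ and $\sum_{n\le i}(k-n)^{-2}\le2/(k-i)$, we obtain
$$\mathbb EN_1(\hat\nu_i)\le2\Delta\sum_{n=1}^i\frac1{k-n}+\Delta\sqrt{\frac{2k}{k-i}}.$$
The sum over $i<k$ is at most $(2+2\sqrt2)k\Delta$. By (2) and (9), $W(\mathcal P,\mu^{\otimes k})\le5k\tau\Delta$. The bounds on $\tau$ and $\tau\sqrt m$ finish the proof. □

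## 7 Examples

We now construct instances that attain these rates. Each lower bound is witnessed by a score that ignores the order of the threads.

**Theorem 4.** *Let $k\ge2$. The following exist on acyclic graphs with all weights equal.*

*(a) For every integer $1\le h\le T$, a $k$-SDPP with node features and $\kappa\le h$ such that $W(\mathcal P,\mu^{\otimes k})\ge c(kh+\sqrt{kTh})$.*

*(b) For every integer $1\le b\le T/20$, a $k$-SDPP with node features such that $W(\mathcal P,\mathcal P^s)\ge ckT/\sqrt b$ whenever $s$ records the documents at $b$ fixed positions.*

*(c) For every integer $1\le h\le T$, a $k$-DPP with marginal $\mu$ and $\kappa\le h$ such that $W(\mathcal P,\mu^{\otimes k})\ge ck\sqrt{Th/\log k}$.*

All three parts use *track graphs*. Such a graph has $m$ consecutive segments, each made of disjoint paths of $h$ documents, which we call tracks. The end of each track links to the start of every track in the next segment. A single path of $T-mh$ documents follows the last segment.

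Under $\mu$, a thread chooses its tracks independently and uniformly, so $\kappa\le h$. The distance between two threads is $h$ times the number of segments in which they differ. A feature of a track is placed on its first document. In parts (a) and (c) we take $m=\lfloor T/h\rfloor\ge T/(2h)$.

If $S$ is a sum of an even number $n$ of independent uniform signs, then
$$\mathbb E|S|=n\binom n{n/2}2^{-n}\le\sqrt{2n/\pi}\le0.8\sqrt n,\qquad\mathbb E|S|^3\ge n^{3/2}.\tag{10}$$

### 7.1 Additive features

*Proof (of Theorem 4a).* First give each segment $k$ tracks. Assign features $e_1,\dots,e_k$ to the tracks of the first segment, and zero elsewhere. The $k$-SDPP uses every first track exactly once, and its marginal is $\mu$. Independent threads miss $k(1-1/k)^k\ge k/4$ first tracks in expectation. Taking $F$ in (1) to be $h$ times the number of first tracks used gives
$$W(\mathcal P,\mu^{\otimes k})\ge kh/4.\tag{11}$$
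This settles the case $m<2k$, where $\sqrt{kTh}\le\sqrt2\,kh$.

If $m\ge2k$, give each segment two tracks, marked $\pm1$. Choose $k$ disjoint groups of $n=2\lfloor m/(2k)\rfloor\ge T/(4kh)$ segments. Let $S_a(y)$ be the sum of the signs in group $a$, and set $\phi=(S_1,\dots,S_k)$. Since $\mathbb E\phi\phi^\top=nI$, expanding the squared determinant in (4) and averaging over $y_2,\dots,y_k$ shows that the marginal has density $|\phi|^2/(kn)$. Therefore
$$\mathbb E_{\mathcal P}|S_a(y_i)|-\mathbb E|S|=\frac1k\Big(\frac{\mathbb E|S|^3}n-\mathbb E|S|\Big)\ge\frac{\sqrt n}{5k}.$$
The score $F=(h/2)\sum_{i,a}|S_a(y_i)|$ is 1-Lipschitz, so $W\ge kh\sqrt n/10\ge\sqrt{kTh}/20$. In this case $\sqrt{kTh}\ge kh$, and the claim follows. □

### 7.2 Kept documents

*Proof (of Theorem 4b).* Put $m=20b$ and $h=\lfloor T/m\rfloor$. Take $k$ disjoint copies of the graph with two tracks per segment. Let $S(y)$ be the sum of all $m$ signs, and set $\phi(y)=S(y)e_a$ in copy $a$. The $k$-SDPP draws one thread from each copy, and the signs of that thread have density $S^2/m$. By (10), its expected value of $|S|$ is at least $\sqrt m$.

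The label reveals the copy and the signs in a fixed set $A$ of at most $b$ segments. Let $S_A$ be their sum. After redrawing, the signs have density $(S_A^2+m-|A|)/m\le1+S_A^2/m$. Since $\mathbb ES_A^4\le3b^2$, Cauchy–Schwarz bounds the new expected value of $|S|$ by
$$0.8\sqrt m+\sqrt m\cdot\sqrt3\,b/m\le0.9\sqrt m.$$
The score $F=(h/2)\sum_i|S(y_i)|$ is 1-Lipschitz. This holds across copies as well, because threads in different copies differ at all $T$ positions. Hence $W\ge kh\sqrt m/20\ge kT/(40\sqrt{20b})$. □

### 7.3 Arbitrary kernels

*Proof (of Theorem 4c).* Put $\theta=\sqrt{2m\log(2k)}$ and $\delta=\lfloor m/(16\theta)\rfloor$. If $\delta=0$, then $m\le C\log k$, and the example in (11) suffices. Assume that $\delta\ge1$.

Index the tracks of each segment by a vector in $\{\pm1\}^k$ together with a permutation of $\{1,\dots,k\}$. Let $(S_1,\dots,S_k)$ be the sum of the vectors along a thread. Under $\mu$, its coordinates are independent sums of $m$ signs. Assign the thread to the cell $a$ for which $S_a$ is largest, breaking ties with the permutation of its first track. By symmetry, every cell has probability $1/k$.

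Let $L(y,y')$ be 1 if $y$ and $y'$ share a cell, and 0 otherwise. This $k$-DPP draws one uniform thread from each cell, so its marginal is $\mu$.

Define the depth $d_a(y)=(S_a-\max_{a'\ne a}S_{a'})_+$. We claim that
$$\mu(d_a\ge2\delta)\ge\frac3{8k}.\tag{12}$$
Note that $2\delta+1\le3\delta\le\theta$. For every attainable value $x\le\theta+2\delta$,
$$\frac{\mu(S_a=x+2)}{\mu(S_a=x)}=1-\frac{2x+2}{m+x+2}\ge1-\frac{4\theta}m.$$
Iterating $\delta$ times gives $\mu(S_a=x+2\delta)\ge\frac34\mu(S_a=x)$ for $x\le\theta$. Hoeffding's inequality gives $\mu(S_a>\theta)\le1/(2k)$. Conditioning on the other coordinates, we obtain
$$\mu(d_a\ge2\delta)\ge\frac34\,\mu\Big(\max_{a'\ne a}S_{a'}\le S_a\le\theta\Big)\ge\frac34\Big(\frac1k-\frac1{2k}\Big),$$
which is (12).

Let $F$ be $h/8$ times the sum over $a$ of the second largest of $d_a(y_1),\dots,d_a(y_k)$. Changing one track changes at most two depths, each by at most 4, so $F$ is 1-Lipschitz. Under $\mathcal P$ no cell holds two threads, and $F=0$. Under $\mu^{\otimes k}$, by (12), a given cell holds two threads of depth at least $2\delta$ with probability at least
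$$\binom k2\Big(\frac3{8k}\Big)^2\Big(1-\frac3{8k}\Big)^{k-2}\ge\frac1{50}.$$
Hence $W\ge kh\delta/200$. Since $\delta\ge m/(32\theta)\ge c\sqrt{m/\log k}$, the claim follows. □

### 7.4 Analysis

We close with what the bounds imply for threading, and where they stop.

- **Features.** Additive features move the model by a fraction $O(\kappa/T+\sqrt{\kappa/(kT)})$ of its documents. Raising the projection dimension or tuning a constant feature cannot exceed this limit.

- **Stories.** A graph made of separate stories can have $\kappa$ close to $T$, and then (6) says nothing. If detours within each story are short, (7) applies with the story as the label. The determinant can then decide how many threads each story receives, but it has little effect within a story.

- **Kernels.** Additivity has a real cost. With $\kappa=1$ and $T=k$, additive features achieve distance $\Theta(k)$ at best, while general kernels with marginal $\mu$ achieve $\Theta(k^{3/2}/\sqrt{\log k})$. Both are far from the $\Theta(k^2)$ achieved by random disjoint threads on the graph used in (11).

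- **Scope.** The results are informative for long threads. They do not conflict with the experiments of Gillenwater et al. (2012), which use $T\le8$. Theorem 2 describes the distribution and does not give a faster sampler, since the kept documents still come from the $k$-SDPP.

## 8 Conclusion

We measured determinantal threading by the number of documents that separate it from independent sampling. For additive features the worst case is $\Theta(k\kappa+\sqrt{kT\kappa})$, and on any graph $O(1/\epsilon^2)$ documents per thread account for the model up to an $\epsilon$ fraction of replacements. For arbitrary kernels that preserve the salience distribution, the worst case is $\Theta(k\sqrt{T\kappa/\log k})$ once $T\ge\kappa\log^3k$. Two questions remain open: the exact rate for such kernels on shorter threads, and whether a kernel with efficient inference on general graphs can attain the larger rate.
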